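\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Neg}{neg}
\DeclareMathOperator{\Pos}{pos}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\begin{document}

\begin{frontmatter}

\title{Signed Polar Decompositions of Invertible Operators\\ in Indefinite Inner Product Spaces of Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that every invertible bounded operator $F$ on a real or complex Krein space is a product $WS$, where $S$ is selfadjoint with spectrum in the sector $|\arg z|\le\pi/4$, and $W$ preserves the indefinite inner product on one subspace and reverses it on the orthogonal complement. The norms of $W$ and $W^{-1}$ are at most $4/\pi$ times the condition number of $F$, in any dimension. This linear growth cannot be improved, even for $4\times4$ matrices. In finite dimensions and in Pontryagin spaces, $W$ is the product of a normal neutral involution and a unitary operator. This gives the three-factor decomposition of Sui and Gondolo with factors of controlled size. In separable complex Krein spaces we determine exactly which invertible operators have such a three-factor decomposition: the only obstruction is an index, defined for operators that satisfy a one-sided inequality modulo compact operators.
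\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\cK$ be a real or complex Hilbert space of finite or infinite dimension, with scalar product $\langle x,y\rangle$ linear in $y$. All operators are bounded, invertible means boundedly invertible, and $A^\dagger$ is the Hilbert space adjoint of $A$. A symmetry is an operator $H$ with $H=H^\dagger=H^{-1}$. With the indefinite inner product $[x,y]_H=\langle x,Hy\rangle$, the space $\cK$ is called a Krein space. Its inertia $(p,q)$ consists of the Hilbert dimensions of the eigenspaces of $H$ for $+1$ and $-1$. It is a Pontryagin space if $p$ or $q$ is finite. In a suitable basis, any nondegenerate complex Hermitian or real symmetric form in finitely many variables is of this kind, so statements on Pontryagin spaces include matrices. Norms are Hilbert space norms, and $\kappa(F)=\|F\|\,\|F^{-1}\|$ is the condition number of $F$.

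The $H$-adjoint of an operator $A$ is
\begin{align}
A^{[H]}=HA^\dagger H.
\end{align}
One calls $A$ $H$-selfadjoint if $A^{[H]}=A$, $H$-unitary if $A^{[H]}=A^{-1}$, and $H$-normal if $A^{[H]}A=AA^{[H]}$. A subspace is neutral if $[\cdot,\cdot]_H$ vanishes on it. For an involution $X$, i.e., $X^2=I$, we write $\Pos(X)$ and $\Neg(X)$ for its eigenspaces with eigenvalues $+1$ and $-1$. The spectrum of a real operator is that of its complexification. We adopt two terms from~\cite{SuiNormal}.

\begin{defn}($r$-positive-definite operator; $H$-neutral involution)
An operator is $r$-positive-definite if its spectrum is contained in the open right half-plane. An involution $X$ is $H$-neutral if $\Neg(X)$ is a neutral subspace.
\end{defn}

We also need square roots, which are provided by the holomorphic functional calculus.

\begin{defn}(Principal square root)
If the spectrum of $T$ does not meet $(-\infty,0]$, then $T^{1/2}$ denotes the only $r$-positive-definite operator whose square is $T$, namely
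\begin{align}
\label{eq:root}
T^{1/2}=\frac{2}{\pi}\int_0^\infty (t^2I+T)^{-1}T\,dt .
\end{align}
\end{defn}
By~(\ref{eq:root}), the principal square root of a real operator is real, and taking this root commutes with similarities and with both adjoints.

When $H=I$, every invertible operator is the product of a unitary operator and a positive one. This classical polar decomposition holds in any dimension, and its unitary factor has norm one. For indefinite $H$ one asks in the same way for an $H$-polar decomposition
\begin{align}
\label{eq:LS}
F=LS,
\end{align}
with $L$ $H$-unitary and $S$ $H$-selfadjoint. We recall what is known about~(\ref{eq:LS}), and then describe our results.

For matrices, the existence of~(\ref{eq:LS}) is decided by the canonical form of the pair $(F^{[H]}F,H)$ together with the kernel of $F$, and it often fails~\cite{Bolshakov1995,Bolshakov1997}. For nonsingular $F$, an $r$-positive-definite factor $S$ exists exactly when $F^{[H]}F$ has no eigenvalue on the negative axis~\cite{Higham2005,Higham2010}. The computation of this decomposition is studied in~\cite{Benner}.

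For operators, decompositions~(\ref{eq:LS}) are known in special classes. Following work of Potapov~\cite{Potapov}, Krein and Shmul'yan~\cite{KreinShmulyan} treated strict plus-operators, which satisfy $F^\dagger HF\ge cH$ for some $c>0$. Criteria in Pontryagin spaces are given in~\cite{Mee2002}, and sufficient conditions for $H$-normal operators in Krein spaces are given in~\cite{Mehl2005,Strauss}.

Sui and Gondolo~\cite{SuiPolar,SuiNormal} reached all nonsingular matrices by allowing a sign. They obtained
\begin{align}
\label{eq:WS}
F=WS,
\end{align}
where $S$ is $r$-positive-definite and $H$-selfadjoint, and $WW^{[H]}$ is an involution. Then $\Sigma=W^{[H]}W$ is also an involution, and $W$ preserves $[\cdot,\cdot]_H$ on $\Pos(\Sigma)$ and reverses it on $\Neg(\Sigma)$. They went on to split $W$, and found
\begin{align}
\label{eq:XLS}
F=XLS=LX_1S,
\end{align}
where $L$ is $H$-unitary and $X,X_1$ are $H$-normal $H$-neutral involutions. Their $\Sigma$ equals $-1$ on the root subspaces of $F^{[H]}F$ for the negative eigenvalues and $+1$ on the others. This construction has two limitations. The factors can be arbitrarily large while $F$ and $F^{-1}$ stay bounded, already in dimension two (Example~\ref{exa:blowup}). And in infinite dimensions there may be no suitable involution commuting with $F^{[H]}F$ at all (Example~\ref{exa:bergman}).

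In this paper we remove both limitations by giving up the commutation. We first show that every invertible operator $F$ on every real or complex Krein space has a decomposition~(\ref{eq:WS}). It is given by
\begin{align}
\label{eq:formula}
\Gamma=\sgn(FHF^\dagger),\qquad \Phi=\sgn(\Gamma H+H\Gamma),\qquad S=(F^{[H]}\Phi F)^{1/2},
\end{align}
where $\sgn$ is the usual sign of a selfadjoint Hilbert space operator, with $\sgn0=1$. No invariant subspace of $F^{[H]}F$ is used. The spectrum of $S$ lies in the sector $|\arg z|\le\pi/4$, and
\begin{align}
\label{eq:bound}
\|W\|=\|W^{-1}\|\le\frac4\pi\,\kappa(F).
\end{align}
No other choice of decomposition gives a smaller sector in inertia $(m,m)$, or a slower growth in $\kappa(F)$ when $p,q\ge2$. The price is that the factors depend on the Hilbert space structure, and not only on $[\cdot,\cdot]_H$.

We then turn to~(\ref{eq:XLS}). With $\Gamma$ as in~(\ref{eq:formula}), let
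\begin{align}
\label{eq:dpm}
d_+=\dim\big(\Pos(H)\cap\Neg(\Gamma)\big),\qquad d_-=\dim\big(\Neg(H)\cap\Pos(\Gamma)\big).
\end{align}
If $d_+=d_-$, which always holds in Pontryagin spaces, the invertible operator $F$ has a factorization~(\ref{eq:XLS}) with $\|X\|=1$ and $\|L\|\le\frac4\pi\kappa(F)$. In a separable complex Krein space we obtain a complete answer. An invertible $F$ has no factorization~(\ref{eq:XLS}) if and only if $d_+\ne d_-$ and, for some $c>0$, one of the operators
\begin{align}
\label{eq:onesidedF}
F^\dagger HF-cH,\qquad FHF^\dagger-cH
\end{align}
is the sum of a semidefinite operator and a compact operator.

In Section~\ref{sec:sign}, we define the signs of an invertible $H$-selfadjoint operator $A$ and construct one. In Section~\ref{sec:index}, we attach an index to the pairs $(A,H)$ that satisfy a one-sided inequality. In Section~\ref{sec:hyperbolic}, we show that in the separable complex case all other pairs have a sign with a hyperbolic negative eigenspace. In Section~\ref{sec:WS}, we prove~(\ref{eq:WS}) and~(\ref{eq:bound}) and discuss their optimality. In Section~\ref{sec:XLS}, we prove the statements on~(\ref{eq:XLS}).

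\section{Signs of an $H$-selfadjoint operator}
\label{sec:sign}

A closed subspace is uniformly positive if $[x,x]_H\ge\delta\|x\|^2$ on it for some $\delta>0$. Uniformly negative subspaces are defined likewise. A fundamental decomposition $\cK=\cK_+\oplus\cK_-$ is an $H$-orthogonal direct sum of a uniformly positive and a uniformly negative subspace. We use the following standard facts (see~\cite{Azizov,Bognar}).
\begin{enumerate}
\item[(K1)] If $\cK$ is the direct sum of two closed $H$-orthogonal subspaces, each of them is a Krein space with respect to an equivalent Hilbert norm. So is $\cK$ with the inner product $[x,Ay]_H$, for any invertible $H$-selfadjoint $A$.
\item[(K2)] In any fundamental decomposition, $\dim\cK_+=p$ and $\dim\cK_-=q$.
\item[(K3)] The maximal uniformly negative subspaces are the graphs of the operators $\cK_-\to\cK_+$ of norm less than one, where $\cK_\pm$ carry the norms $|[x,x]_H|^{1/2}$. A uniformly negative subspace with a uniformly positive complement is maximal. The same holds with positive and negative exchanged.
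\end{enumerate}

\subsection{Involutions and signs}

Let $\Phi$ be an $H$-selfadjoint involution. Its two eigenspaces are $H$-orthogonal, so by (K1) they have fundamental decompositions
\begin{align}
\label{eq:four}
\Pos(\Phi)=\cP_+\oplus\cP_-,\qquad \Neg(\Phi)=\cN_+\oplus\cN_- .
\end{align}
We set $m_\pm(\Phi)=\dim\cN_\pm$, and we call $\Phi$ hyperbolic if $m_+(\Phi)=m_-(\Phi)$.

\begin{defn}(Sign)
Let $H$ be a symmetry and $A$ be invertible and $H$-selfadjoint. A sign of $A$ is an $H$-selfadjoint involution $\Phi$ such that $\Phi+tA$ is invertible for all $t>0$. Equivalently, the spectrum of $\Phi A$, which is also that of $A\Phi$, does not meet $(-\infty,0]$.
\end{defn}

The matrix sign function of~\cite{SuiNormal} yields a sign that commutes with $A$. We do not require commutation.

\begin{lem}
\label{lem:basic}
Let $H$ be a symmetry, $A$ be invertible and $H$-selfadjoint, and $\Phi$ be a sign of $A$. Then
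\\\indent(a) $\Phi$ is a sign of $A^{-1}$,
\\\indent(b) $\Phi$ is a sign of all $H$-selfadjoint operators close enough to $A$ in norm,
\\\indent(c) for $H$-unitary $L$, $L\Phi L^{-1}$ is a sign of $LAL^{-1}$ with the same $m_\pm$,
\\\indent(d) $\Phi$ is a sign of $A$ with respect to $-H$, with $m_+$ and $m_-$ exchanged.
\end{lem}

\begin{proof}
Part (a) follows from $\Phi+tA^{-1}=t\Phi(\Phi+t^{-1}A)A^{-1}$. Part (b) is the upper semicontinuity of the spectrum of $\Phi A$. Parts (c) and (d) follow from the definition.
\end{proof}

\subsection{Existence of a sign}

An operator $B$ is accretive if $B+B^\dagger\ge0$. Its spectrum then lies in the closed right half-plane. The construction below uses the classical fact that the anticommutator of two symmetries commutes with both (see~\cite{Avron,Halmos}).

\begin{thm}
\label{thm:sign}
Let $H$ be a symmetry and $A$ be invertible and $H$-selfadjoint. Let
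\begin{align}
G=AH,\quad \Gamma=\sgn G,\quad R=|G|^{1/2},\quad \Phi_A=\sgn(\Gamma H+H\Gamma).
\end{align}
Then $\Phi_A$ is a symmetry that commutes with $H$, the operator $U=\Gamma H\Phi_A$ is unitary and accretive, and
\begin{align}
\label{eq:APhi}
A\Phi_A=R\,(RUR)\,R^{-1}.
\end{align}
In particular, $\Phi_A$ is a sign of $A$.
\end{thm}

\begin{proof}
The operator $G$ is selfadjoint and invertible, so $\Gamma$ is a symmetry. The selfadjoint operator $C=\Gamma H+H\Gamma$ commutes with $H$ and $\Gamma$, hence so does the symmetry $\Phi_A=\sgn C$. Thus $\Phi_A$ is an $H$-selfadjoint involution, $U$ is unitary, and
\begin{align}
U+U^\dagger=C\Phi_A=|C|\ge0 .
\end{align}
Moreover $A\Phi_A=GH\Phi_A=R^2U$, which is~(\ref{eq:APhi}). Since $RUR$ is invertible and accretive, its spectrum does not meet $(-\infty,0]$.
\end{proof}

We define $d_\pm(A)$ by~(\ref{eq:dpm}) with $\Gamma=\sgn(AH)$. For $A=FF^{[H]}$ one has $AH=FHF^\dagger$, in agreement with~(\ref{eq:formula}). Dimensions of this kind define the index of a pair of projections in~\cite{Avron}.

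\begin{pro}
\label{pro:count}
Let $H$ be a symmetry and $A$ be invertible and $H$-selfadjoint. There is a cardinal number $g$ such that $m_+(\Phi_A)=d_+(A)+g$ and $m_-(\Phi_A)=d_-(A)+g$.
\end{pro}

\begin{proof}
The subspace $\Neg(\Phi_A)$ reduces $H$ and $\Gamma$, and we restrict all operators to it. Then $m_\pm(\Phi_A)$ are the dimensions of the two eigenspaces of $H$. The operator $D=\Gamma H-H\Gamma$ anticommutes with $H$ and $\Gamma$, so $\ker D$ reduces both. On $\ker D$ the operator $\Gamma H=C/2$ is a nonpositive symmetry, hence $\Gamma=-H$ there. Conversely, on the two intersections in~(\ref{eq:dpm}) one has $C=-2I$ and $D=0$. So $\ker D$ is the sum of these two intersections. On the orthogonal complement of $\ker D$, the operator $D$ maps each eigenspace of $H$ injectively into the other. These two eigenspaces therefore have the same dimension $g$.
\end{proof}

Theorem~\ref{thm:sign} yields a law of inertia in which the congruence is itself $H$-selfadjoint. See~\cite{Dritschel} for general congruences.

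\begin{cor}
Let $H$ be a symmetry. Any invertible $H$-selfadjoint $A$ can be written as $A=S\Sigma S$, where $S$ is $r$-positive-definite and $H$-selfadjoint, and $\Sigma$ is an $H$-selfadjoint involution.
\end{cor}

\begin{proof}
The operator $A$ is selfadjoint in the Krein space with inner product $[x,Ay]_H$. Let $\Theta$ be a sign of $A$ in that space. Then $A\Theta$ is $H$-selfadjoint and has a principal square root $S$. Since $A=S^2\Theta$, the $H$-selfadjoint operator $\Sigma=S^{-1}AS^{-1}=S\Theta S^{-1}$ is an involution.
\end{proof}

\begin{exa}(No commuting sign)
\label{exa:bergman}
Let $T$ be multiplication by $z$ on the Bergman space of the annulus $1<|z|<2$, and let
\begin{align}
H=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad F=T\oplus I,\qquad A=FF^{[H]}=F^{[H]}F=T\oplus T^\dagger .
\end{align}
The operator $T$ has no eigenvalues. For each $\mu$ in the annulus, $\ker(T^\dagger-\mu I)$ is spanned by the reproducing kernel at $\bar\mu$, which depends continuously on $\mu$. An involution $\Phi$ commuting with $A$ acts on the line $\ker(A-\mu I)$ as $+1$ or $-1$, and by continuity this value does not depend on $\mu$. Hence every point of the annulus is an eigenvalue of $\Phi A$, and $\Phi$ is not a sign of $A$.
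\end{exa}

\section{Index of a one-sided pair $(A,H)$}
\label{sec:index}

In this section we describe pairs $(A,H)$ for which $m_+-m_-$ is the same for all signs.

\begin{defn}(One-sided pair)
Let $H$ be a symmetry and $A$ be invertible and $H$-selfadjoint. The pair $(A,H)$ is one-sided if, for some $c>0$, one of the four operators
\begin{align}
\label{eq:onesided}
\pm H(A-cI),\qquad \pm H(A^{-1}-cI)
\end{align}
is the sum of a nonnegative operator and a compact operator.
\end{defn}

We begin with the geometry behind a sign. For two Lorentzian metrics, a statement like the next lemma was obtained from canonical forms by Hassan and Kocic~\cite{Hassan}. Our proof uses the Lyapunov inertia argument (see~\cite{Daleckii}).

\begin{lem}
\label{lem:split}
Let $H$ be a symmetry, $A$ be invertible and $H$-selfadjoint, and $\Phi$ be a sign of $A$. Then $\cK$ is the direct sum of closed subspaces $\cE_+$ and $\cE_-$ such that both forms $[x,\Phi x]_H$ and $[x,Ax]_H$ are uniformly positive on $\cE_+$ and uniformly negative on $\cE_-$.
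\end{lem}

\begin{proof}
Let $Z=(\Phi A)^{1/2}$. The selfadjoint operator $Y=\int_0^\infty e^{-tZ^\dagger}e^{-tZ}dt$ satisfies $YZ+Z^\dagger Y=I$. Define $Q$ by $Q^\dagger=YZ^{-1}\Phi H$. Then $Q^\dagger HA=YZ$ and $Q^\dagger H\Phi=YZ^{-1}$. So $Q^\dagger M+MQ$ equals $I$ for $M=HA$, and equals $(Z^{-1})^\dagger Z^{-1}$ for $M=H\Phi$. In both cases
\begin{align}
Q^\dagger M+MQ\ge\delta I
\end{align}
for some $\delta>0$.

For real $\tau$, the operator $M(Q-i\tau I)$ has real part at least $\delta/2$, so it is invertible. Thus $Q$ has no spectrum on the imaginary axis. Let $\cE_+$ and $\cE_-$ be its spectral subspaces for the right and left half-planes. The corresponding projections are real when $Q$ is real. For $x\in\cE_\pm$, the vector $x_t=e^{\mp tQ}x$ tends to zero as $t\to\infty$, and $\|x_t\|\ge e^{-t\|Q\|}\|x\|$. Integrating the derivative of $\langle x_t,Mx_t\rangle$ gives
\begin{align}
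\pm\langle x,Mx\rangle=\int_0^\infty\langle x_t,(Q^\dagger M+MQ)x_t\rangle\,dt\ge\frac{\delta}{2\|Q\|}\|x\|^2
\end{align}
for both choices of $M$.
\end{proof}

\begin{pro}
\label{pro:index}
Let $H$ be a symmetry and $A$ be invertible and $H$-selfadjoint. Suppose that $H(A-cI)+K\ge0$, where $c>0$ and $K$ is compact. Then
\\\indent(a) $m_+(\Phi)$ is finite for every sign $\Phi$ of $A$, and it is zero if $K=0$,
\\\indent(b) $m_+(\Phi)-m_-(\Phi)\in\mathbb{Z}\cup\{-\infty\}$ is the same for all signs $\Phi$ of $A$.
\end{pro}

\begin{proof}
Let $\cE$ be maximal uniformly negative for the form $[x,Ax]_H$, and let $\cM$ be maximal uniformly positive for $[x,x]_H$. One has
\begin{align}
c[x,x]_H\le[x,Ax]_H+\langle x,Kx\rangle .
\end{align}
Since $K$ is compact, $\cE$ has a closed subspace $\cE'$ of finite codimension on which $[x,x]_H$ is uniformly negative. If $K=0$, we take $\cE'=\cE$.

The map $\Lambda:\cE\times\cM\to\cK$, $\Lambda(x,y)=x+y$, is bounded below on $\cE'\times\cM$. Indeed, if $x_k\in\cE'$ and $y_k\in\cM$ are bounded and $x_k+y_k\to0$, then $[x_k,x_k]_H-[y_k,y_k]_H\to0$, which forces $x_k\to0$ and $y_k\to0$. So $\Lambda$ has closed range and finite-dimensional kernel, and it has an index $\iota\in\mathbb{Z}\cup\{-\infty\}$. By (K3), $\cE$ and $\cM$ are graphs over fixed subspaces, and the two operators defining them range over convex sets. In these coordinates $\Lambda$ varies continuously in norm. Since the semi-Fredholm index is locally constant (Ch.~IV in~\cite{Kato}), $\iota$ does not depend on $\cE$ and $\cM$.

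Now let $\Phi$ be a sign of $A$, with subspaces as in~(\ref{eq:four}). Choose $\cM=\cP_+\oplus\cN_+$, and choose $\cE=\cE_-$ from Lemma~\ref{lem:split}. Then $\cE$ is also maximal uniformly negative for $[x,\Phi x]_H$. That form has the fundamental decomposition $(\cP_+\oplus\cN_-)\oplus(\cP_-\oplus\cN_+)$. By (K3), the coordinate projection maps $\cE$ isomorphically onto $\cP_-\oplus\cN_+$. Let $\cE_0$ consist of the vectors of $\cE$ whose $\cP_-$-component is zero. Then $\dim\cE_0=m_+(\Phi)$.

(a) Let $x\in\cE_0$ be nonzero, with $\cP_+$-component $x'$. Since $[x,\Phi x]_H<0$,
\begin{align}
[x,x]_H>[x,(I+\Phi)x]_H=2[x',x']_H\ge0 .
\end{align}
Thus $\cE_0\cap\cE'=\{0\}$, and $m_+(\Phi)$ is at most the codimension of $\cE'$ in $\cE$.

(b) With our choice of $\cM$, $\iota$ is the index of the coordinate projection $\cE\to\cP_-\oplus\cN_-$. Its first component is surjective with kernel $\cE_0$. So $\iota$ is the index of the restricted map $\cE_0\to\cN_-$, which is $m_+(\Phi)-m_-(\Phi)$.
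\end{proof}

\begin{thm}
\label{thm:onesided}
Let $H$ be a symmetry and $(A,H)$ be a one-sided pair. Then $A$ has a hyperbolic sign if and only if $d_+(A)=d_-(A)$.
\end{thm}

\begin{proof}
Proposition~\ref{pro:index} applies to one of the four pairs $(A^{\pm1},\pm H)$. By Lemma~\ref{lem:basic}(a,d), these pairs have the same signs. Hence one of $m_+$, $m_-$ is finite for all signs of $A$, and their difference is constant. So $A$ has a hyperbolic sign exactly when $\Phi_A$ is hyperbolic. The number $g$ in Proposition~\ref{pro:count} is finite, and the statement follows.
\end{proof}

The distinction between strict and doubly strict plus-operators~\cite{Azizov,KreinShmulyan} is a forerunner of this index condition.

\section{Hyperbolic signs}
\label{sec:hyperbolic}

In this section all spaces are complex. We show that on a separable space, a pair that is not one-sided has a sign with $m_+$ and $m_-$ both infinite. We first give two ways of putting a hyperbolic plane into the negative eigenspace of a sign.

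\subsection{Nonreal eigenvalues and positive spectrum}

\begin{lem}
\label{lem:nonreal}
Let $H$ be a symmetry and $A$ be invertible and $H$-selfadjoint. If $A$ has a nonreal eigenvalue, then $A$ has a sign with $m_+\ge1$ and $m_-\ge1$.
\end{lem}

\begin{proof}
Let $Au=\lambda u$ with $u\ne0$ and $\lambda$ nonreal. Then $[u,u]_H=0$. Choose $v$ with $[v,v]_H=0$ and $[u,v]_H=1$, and let $\cK_0$ be the $H$-orthogonal complement of $u$ and $v$. Since $[u,Aw]_H=\bar\lambda[u,w]_H$ for all $w$, in the decomposition $\mathbb{C}u\dotplus\cK_0\dotplus\mathbb{C}v$ one has
\begin{align}
A=\begin{pmatrix}\lambda&*&*\\0&A_0&*\\0&0&\bar\lambda\end{pmatrix}.
\end{align}
Here $A_0$ is invertible and selfadjoint in the Krein space $\cK_0$. By Theorem~\ref{thm:sign}, it has a sign $\Phi_0$. Then $\Phi=\diag(-1,\Phi_0,-1)$ is a sign of $\diag(\lambda,A_0,\bar\lambda)$, with $m_\pm(\Phi)\ge1$.

For $\epsilon>0$ the operator $L_\epsilon=\diag(\epsilon,I,\epsilon^{-1})$ is $H$-unitary, and $L_\epsilon AL_\epsilon^{-1}$ tends to $\diag(\lambda,A_0,\bar\lambda)$ in norm as $\epsilon\to0$. By Lemma~\ref{lem:basic}(b,c), $L_\epsilon^{-1}\Phi L_\epsilon$ is a sign of $A$ for small $\epsilon$.
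\end{proof}

\begin{lem}
\label{lem:positive}
Let $H$ be a symmetry and $A$ be $H$-selfadjoint with spectrum in $(0,\infty)$. Suppose that for every $c>0$ the form $[x,(A-cI)x]_H$ takes both positive and negative values. Then the direct sum of some finite number of copies of $(A,H)$ has a sign with $m_+=m_-=1$.
\end{lem}

\begin{proof}
Taking $c$ large shows that $H$ is indefinite. We keep the letters $A$ and $H$ for the direct sums acting on $\cK^N$. For $s\in[0,1]$ and $x\in\cK^N$, let
\begin{align}
h_s(\lambda)=\frac{\lambda-1}{1-s+s\lambda},\qquad f_x(s)=[x,h_s(A)x]_H .
\end{align}
Each $f_x$ is real and continuous, and $f_{x\oplus y}=f_x+f_y$. So the functions $f_x$ with $[x,x]_H=0$ and $N$ arbitrary form a convex cone $\mathcal{C}\subset C[0,1]$.

We claim that $\mathcal{C}$ contains a strictly positive function. Suppose not. The Hahn--Banach theorem separates $\mathcal{C}$ from the open cone of strictly positive functions. This gives a probability measure $\nu$ on $[0,1]$ with $\int f\,d\nu\le0$ for all $f\in\mathcal{C}$. The function $h=\int h_s\,d\nu(s)$ is holomorphic off $(-\infty,0]$. On $(0,\infty)$ it is real and has positive derivative, because $h_s'(\lambda)=(1-s+s\lambda)^{-2}$. By the choice of $\nu$, one has $[x,h(A)x]_H\le0$ whenever $x\in\cK^N$ and $[x,x]_H=0$.

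We now argue as in Finsler's lemma. If $x,y\in\cK$ satisfy $[x,x]_H=1$ and $[y,y]_H=-1$, then $x\oplus y$ is neutral, so $[x,h(A)x]_H\le-[y,h(A)y]_H$. Let $\beta$ be the supremum of the left side over all such $x$. Considering positive, negative and neutral vectors in turn, we obtain
\begin{align}
\label{eq:finsler}
[x,(h(A)-\beta I)x]_H\le0\qquad\text{for all }x\in\cK .
\end{align}
If $h(c)=\beta$ for some $c>0$, write $h(\lambda)-\beta=(\lambda-c)k(\lambda)^2$. Otherwise write $h(\lambda)-\beta=\pm k(\lambda)^2$. In both cases $k$ can be chosen positive on $(0,\infty)$ and holomorphic near it, so $k(A)$ is invertible and $H$-selfadjoint. Then~(\ref{eq:finsler}) says that $H(A-cI)$ is semidefinite in the first case, and that $H$ is semidefinite in the second. Both are impossible, and the claim is proved. The same argument for $-H$ shows that $\mathcal{C}$ contains a strictly negative function.

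Choose neutral vectors $x$ and $y$ with $f_x>0>f_y$ on $[0,1]$, and neutral vectors $e,e'\in\cK$ with $[e,e']_H=1$. For small $\epsilon>0$, the vectors
\begin{align}
u=x\oplus0\oplus\epsilon e,\qquad v=0\oplus y\oplus\epsilon e'
\end{align}
are neutral and satisfy $f_u>0>f_v$ and $[u,v]_H=\epsilon^2$. They span a plane of inertia $(1,1)$. Let $P$ be the $H$-selfadjoint projection onto this plane, and let $\Phi=I-2P$.

It remains to show that $\Phi+tA$ is invertible for $t>0$. With $s=t/(1+t)$, a direct calculation gives
\begin{align}
\Omega:=I-2(I+tA)^{-1}=(2s-1)I+2s(1-s)h_s(A).
\end{align}
Hence $[u,\Omega u]_H>0>[v,\Omega v]_H$. A Hermitian form that takes both signs on a plane is nondegenerate, so $P\Omega$ is invertible on $\im P$. Finally,
\begin{align}
\Phi+tA=\big(I-2P(I+tA)^{-1}\big)(I+tA).
\end{align}
The first factor is block triangular with respect to $\im P\dotplus\ker P$, with diagonal blocks $P\Omega|_{\im P}$ and $I$. So both factors are invertible.
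\end{proof}

\subsection{Essential parts of a pair $(A,H)$}

Let $\cK$ be separable and infinite-dimensional, and let $\mathfrak{B}$ be the unital $C^*$-algebra generated by $A$ and $H$. By an essential part of $(A,H)$ we mean a pair $(\rho(A),\rho(H))$, where $\rho$ is a unital $*$-representation of $\mathfrak{B}$ on a separable Hilbert space that vanishes on the compact operators in $\mathfrak{B}$. Then $\rho(H)$ is a symmetry, and $\rho(A)$ is invertible and $\rho(H)$-selfadjoint whenever $A$ is invertible and $H$-selfadjoint. A countable direct sum of essential parts is an essential part.

\begin{thm}
\label{thm:voiculescu}(Voiculescu~\cite{Voiculescu}; see Sec.~II.5 in~\cite{Davidson})
For any such representation $\rho$, acting on $\cK_\rho$, there are unitary operators $U_k:\cK\to\cK\oplus\cK_\rho$ such that $\|U_kTU_k^\dagger-T\oplus\rho(T)\|\to0$ for every $T\in\mathfrak{B}$.
\end{thm}

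\begin{lem}
\label{lem:essential}
Let $H$ be a symmetry on a separable complex Hilbert space and $A$ be invertible and $H$-selfadjoint. If $(A,H)$ is not one-sided, then some essential part has a sign with $m_+\ge1$, and some essential part has a sign with $m_-\ge1$.
\end{lem}

\begin{proof}
The space is infinite-dimensional, since otherwise every pair is one-sided. By Lemma~\ref{lem:basic}(d), it is enough to treat $m_+$. Choose $\rho$ whose kernel consists exactly of the compact operators in $\mathfrak{B}$, and let $A_1=\rho(A)$ and $H_1=\rho(H)$. If $T\in\mathfrak{B}$ is selfadjoint and $\rho(T)\ge0$, the negative part of $T$ is compact. Hence for every $c>0$, each of the forms
\begin{align}
\label{eq:twoforms}
[x,(A_1-cI)x]_{H_1},\qquad [x,(A_1^{-1}-c^{-1}I)x]_{H_1}
\end{align}
takes a negative value.

Suppose first that the spectrum of $A_1$ is not real. Then it has a nonreal boundary point $\lambda$, and there are unit vectors $x_k$ with $(A_1-\lambda I)x_k\to0$. A weak$^*$ cluster point of the corresponding vector states is a state on $\rho(\mathfrak{B})$ that vanishes at $(A_1-\lambda I)^\dagger(A_1-\lambda I)$. Its Gelfand--Naimark--Segal representation gives an essential part in which the cyclic vector is an eigenvector for $\lambda$. Lemma~\ref{lem:nonreal} applies to this essential part.

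Suppose now that the spectrum of $A_1$ is real. It does not contain zero. The spectral subspaces $\cK'$ and $\cK''$ for its positive and negative parts are complementary and $H_1$-orthogonal, and $I\oplus(-I)$ is a sign of $A_1$. If $\cK''$ contains a positive vector, this sign has $m_+\ge1$.

Otherwise $\cK''$ is a Hilbert space, possibly zero, under $-[\cdot,\cdot]_{H_1}$, and $A_1$ is a negative selfadjoint operator in it. Then both forms~(\ref{eq:twoforms}) are nonnegative on $\cK''$, so both take negative values on $\cK'$. On $\cK'$, the substitution $x=A_1^{1/2}y$ turns the second form into $-c^{-1}[y,(A_1-cI)y]_{H_1}$. Thus the first form takes both signs on $\cK'$, for every $c>0$. Lemma~\ref{lem:positive} provides a sign with $m_+=1$ on $(\cK')^N$ for some $N$. Together with $-I$ on $(\cK'')^N$, it is a sign for $N$ copies of $(A_1,H_1)$.
\end{proof}

\begin{thm}
\label{thm:hyperbolic}
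Let $H$ be a symmetry on a separable complex Hilbert space and $A$ be invertible and $H$-selfadjoint. If $(A,H)$ is not one-sided, then $A$ has a hyperbolic sign.
\end{thm}

\begin{proof}
Let $\rho$ be the direct sum of countably many copies of the two representations from Lemma~\ref{lem:essential}, and let $\hat A=A\oplus\rho(A)$ and $\hat H=H\oplus\rho(H)$. The direct sum of $\Phi_A$ and of the corresponding copies of the two signs is a sign $\hat\Phi$ of $\hat A$. Both $m_+(\hat\Phi)$ and $m_-(\hat\Phi)$ are countably infinite.

Take $U_k$ from Theorem~\ref{thm:voiculescu}, and let $H_k=U_kHU_k^\dagger$. The operators $Q_k=(I+\hat HH_k)/2$ tend to $I$ and satisfy $\hat HQ_k=Q_kH_k$. For large $k$, the unitary operators $V_k=Q_k|Q_k|^{-1}$ have the same two properties. Replacing $U_k$ by $V_kU_k$, we may therefore assume that
\begin{align}
U_kHU_k^\dagger=\hat H,\qquad U_kAU_k^\dagger\to\hat A .
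\end{align}
By Lemma~\ref{lem:basic}(b), $\hat\Phi$ is a sign of $U_kAU_k^\dagger$ for large $k$. Then $U_k^\dagger\hat\Phi U_k$ is a hyperbolic sign of $A$.
\end{proof}

\section{$F=WS$ decompositions}
\label{sec:WS}

We return to real or complex spaces of any dimension. The decompositions~(\ref{eq:WS}) of an invertible operator $F$ correspond to the signs of $FF^{[H]}$.

\begin{lem}
\label{lem:WS}
Let $H$ be a symmetry, $F$ be invertible, and $\Phi$ be an $H$-selfadjoint involution. Then $F=WS$, with $S$ $r$-positive-definite and $H$-selfadjoint and with $WW^{[H]}=\Phi$, if and only if $\Phi$ is a sign of $FF^{[H]}$. In this case $S=(F^{[H]}\Phi F)^{1/2}$.
\end{lem}

\begin{proof}
The operator $T=F^{[H]}\Phi F$ is $H$-selfadjoint and similar to $FF^{[H]}\Phi$. For invertible $H$-selfadjoint $S$ and $W=FS^{-1}$, one has $WW^{[H]}=FS^{-2}F^{[H]}$. This equals $\Phi$ exactly when $S^2=T$.

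Sufficiency: If $\Phi$ is a sign, take $S=T^{1/2}$.

Necessity: If $S$ is $r$-positive-definite and $S^2=T$, then the spectrum of $T$ does not meet $(-\infty,0]$, and $S=T^{1/2}$.
\end{proof}

\subsection{Existence and norm of the factors}

\begin{thm}
\label{thm:WS}
Let $H$ be a symmetry on a real or complex Hilbert space. Any invertible operator $F$ can be factorized as
\begin{align}
F=WS,
\end{align}
where, with $\Phi$ as in~(\ref{eq:formula}),
\\\indent(a) $S=(F^{[H]}\Phi F)^{1/2}$ is $r$-positive-definite and $H$-selfadjoint, with spectrum in the sector $|\arg z|\le\pi/4$,
\\\indent(b) $WW^{[H]}=\Phi$ is a symmetry that commutes with $H$,
\\\indent(c) $\|W\|=\|W^{-1}\|\le\frac4\pi\,\kappa(F)$.
\end{thm}

\begin{proof}
We use the notation of Theorem~\ref{thm:sign} for $A=FF^{[H]}$. Thus $G=FHF^\dagger$ and $\Phi=\Phi_A$. Lemma~\ref{lem:WS} gives the factorization and (b). Let $B=RUR$ and $V=R^{-1}F$. By~(\ref{eq:APhi}), $F^{[H]}\Phi F=F^{-1}A\Phi F=V^{-1}BV$. Therefore
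\begin{align}
\label{eq:WRBV}
S=V^{-1}B^{1/2}V,\qquad W=RB^{-1/2}V .
\end{align}
Since $B$ is invertible and accretive, (a) follows.

We prove (c). From $W^{-1}=HW^\dagger H\Phi$ one has $\|W^{-1}\|=\|W\|$. Multiplying $F$ by a positive number changes neither $\Phi$ nor $W$. So we may assume $\|F\|=\|F^{-1}\|=a$, where $a^2=\kappa(F)$. Then $\|G^{\pm1}\|\le a^2$ and $\|R^{\pm1}\|\le a$. Moreover,
\begin{align}
G^2=FH(F^\dagger F)HF^\dagger\ge a^{-2}FF^\dagger\ge a^{-4}(FF^\dagger)^2 .
\end{align}
The square root is operator monotone, so $R^2=|G|\ge a^{-2}FF^\dagger$. This means $VV^\dagger\le a^2I$, that is,
\begin{align}
\label{eq:V}
\|V\|\le a .
\end{align}

The adjoint of $RB^{-1/2}$ is $E^{1/2}R$, where $E=(B^\dagger)^{-1}=R^{-1}UR^{-1}$. We estimate it by the usual argument for fractional powers of accretive operators (cf.~Ch.~V in~\cite{Kato}). Since $E$ is accretive, $\|(t^2I+E)z\|^2\ge t^4\|z\|^2+\|Ez\|^2$ for all $z$. Hence
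\begin{align}
\|(t^2I+E)^{-1}\|\le t^{-2},\qquad \|(t^2I+E)^{-1}E\|\le1 .
\end{align}
Also $\|R\|\le a$ and $\|ER\|=\|R^{-1}U\|\le a$. By~(\ref{eq:root}),
\begin{align}
\label{eq:ER}
\|E^{1/2}R\|\le\frac2\pi\int_0^\infty a\min(1,t^{-2})\,dt=\frac{4a}{\pi}.
\end{align}
Equations~(\ref{eq:WRBV}), (\ref{eq:V}) and~(\ref{eq:ER}) give $\|W\|\le4a^2/\pi$.
\end{proof}

It follows that $\|S^{\pm1}\|\le\frac4\pi\kappa(F)\|F^{\pm1}\|$. Applying the theorem to $F^{[H]}$ and taking $H$-adjoints gives a left decomposition $F=S'W'$ with the same bounds.

\subsection{Optimality}

Neither the $H$-polar decomposition nor the decomposition of~\cite{SuiNormal} satisfies any bound in terms of $\kappa(F)$.

\begin{exa}
\label{exa:blowup}
For $\epsilon>0$, let
\begin{align}
H=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
F_\epsilon=\begin{pmatrix}1&1\\\epsilon^2&-1\end{pmatrix},\qquad
S_\epsilon=\begin{pmatrix}\epsilon&-1/\epsilon\\\epsilon&\epsilon\end{pmatrix}.
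\end{align}
The matrix $F_\epsilon^{[H]}F_\epsilon=S_\epsilon^2$ has the nonreal eigenvalues $(\epsilon\pm i)^2$, and its only $H$-selfadjoint square roots are $\pm S_\epsilon$. So the construction of~\cite{SuiNormal} gives $\Sigma=I$ and $S=S_\epsilon$. As $\epsilon\to0$, $F_\epsilon$ tends to a nonsingular matrix, while both factors of every $H$-polar decomposition become unbounded. In contrast, the sign $-I$ gives $W=\diag(1,-1)$ for all $\epsilon$.
\end{exa}

\begin{pro}
\label{pro:sharp}
Let $H$ be a symmetry of inertia $(p,q)$.
\\\indent(a) If $p=q\ge1$, there is an invertible $F$ such that, in every decomposition~(\ref{eq:WS}), the spectrum of $S$ has a point with $|\arg z|\ge\pi/4$.
\\\indent(b) If $p,q\ge2$, there are $\delta>0$ and invertible operators $F_t$, $t\ge1$, with $\kappa(F_t)\to\infty$, such that $F_t$ has only one decomposition~(\ref{eq:WS}), and in it $\|W\|\ge\delta\kappa(F_t)$.
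\\\indent(c) If $1\le q\le p$ and $q$ is finite, there is an operator $F$ of rank $q$ that is not a product $WS$ with $S$ $H$-selfadjoint, $W$ invertible and $WW^{[H]}$ an involution.
\end{pro}

\begin{proof}
(a) Let $H=\diag(I,-I)$ and $F=\frac1{\sqrt2}\left(\begin{smallmatrix}I&-I\\I&I\end{smallmatrix}\right)$. Then $A=FF^{[H]}$ satisfies $A^2=-I$. For any involution $\Phi$, the inverse of $A\Phi$ is $-\Phi A$. So the spectrum of $A\Phi$ is invariant under $\lambda\mapsto-1/\lambda$, and it cannot lie in the open right half-plane. By Lemma~\ref{lem:WS}, $S^2$ is similar to an operator of the form $A\Phi$.

(b) It is enough to treat $H=\diag(1,1,-1,-1)$, because the argument is unchanged when all operators are extended by the identity. Let
\begin{align}
D=\diag(3,2,1,1),\quad x=(3,4,5,0)^T,\quad y=\tfrac12(-3,4,1,\sqrt{24})^T .
\end{align}
By direct calculation,
\begin{align}
[x,x]_H=[y,y]_H=[y,Dx]_H=[x,D^{-1}y]_H=0,\qquad [x,y]_H=1 .
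\end{align}
Let $Pz=[y,z]_H\,x$, so that $P^{[H]}z=[x,z]_H\,y$. The matrix
\begin{align}
L_t=I+(t-1)P+(t^{-1}-1)P^{[H]}
\end{align}
is $H$-unitary, with $L_t^{-1}=L_{1/t}$ and $L_tx=tx$. Let $F_t=L_tDL_t$. Since $PDP=0$ and $P^{[H]}D^{-1}P^{[H]}=0$, the terms of order $t^2$ in $F_t$ and $F_t^{-1}$ vanish. So $\kappa(F_t)=O(t^2)$.

The matrix $A=F_tF_t^{[H]}=L_tD^2L_t^{-1}$ has the sign $I$. Moreover $H(A-I)$ is congruent to $H(D^2-I)=\diag(8,3,0,0)\ge0$. By Proposition~\ref{pro:index}, every sign of $A$ has $m_+=m_-=0$ and so equals $I$. By Lemma~\ref{lem:WS}, the only decomposition is $S=L_t^{-1}DL_t$, $W=L_t^2$. Thus $\|W\|\ge t^2\ge\delta\kappa(F_t)$. Theorem~\ref{thm:WS}(c) shows that $\kappa(F_t)\to\infty$.

(c) Let $\cN$ be a neutral subspace of dimension $q$. Let $F$ have range $\Neg(H)$ and kernel equal to the $H$-orthogonal complement of $\cN$. Suppose that $F=WS$ as stated, and let $\Phi=WW^{[H]}$. Then $\ker S=\ker F$, so $\im S=\cN\subseteq\ker S$ and $F^{[H]}\Phi F=S^2=0$. Hence $[z,\Phi z]_H=0$ for $z\in\Neg(H)$. The components $z'\in\Pos(\Phi)$ and $z''\in\Neg(\Phi)$ of such a vector satisfy $[z',z']_H=[z'',z'']_H=\frac12[z,z]_H$. So both eigenspaces of $\Phi$ contain a negative definite subspace of dimension $q$. Their sum is negative definite of dimension $2q>q$, which is impossible.
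\end{proof}

\section{$F=XLS=LX_1S$ factorizations}
\label{sec:XLS}

The two forms in~(\ref{eq:XLS}) are equivalent through $X_1=L^{-1}XL$, so we work with the first. The next lemma is the operator version of the splitting of $W$ in~\cite{SuiNormal}, and it uses the same involution.

\begin{lem}
\label{lem:XL}
Let $H$ be a symmetry and $W$ be invertible. Then $W=XL$, with $X$ an $H$-normal $H$-neutral involution and $L$ $H$-unitary, if and only if $\Phi=WW^{[H]}$ is a hyperbolic involution. If in addition $\Phi$ is a symmetry, then $X$ can be chosen to be a symmetry.
\end{lem}

\begin{proof}
Sufficiency: Take $\cN_\pm$ as in~(\ref{eq:four}). They have the same dimension, so there is an isomorphism $Z:\cN_+\to\cN_-$ with $[Zx,Zy]_H=-[x,y]_H$. Let $X$ act as $Z$ on $\cN_+$, as $Z^{-1}$ on $\cN_-$, and as $I$ on $\Pos(\Phi)$. Then $X$ is an involution that commutes with $\Phi$, and $X^{[H]}X=\Phi$. So $X^{[H]}=\Phi X$, and $X$ is $H$-normal. The subspace $\Neg(X)=\{x-Zx:x\in\cN_+\}$ is neutral. The invertible operator $L=XW$ satisfies $LL^{[H]}=X\Phi X^{[H]}=I$.

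If $\Phi$ is a symmetry, it commutes with $H$. We can then take for $\cN_\pm$ the intersections of $\Neg(\Phi)$ with the eigenspaces of $H$. With this choice $Z$ is unitary and $X$ is a symmetry.

Necessity: The operator $\Phi=XX^{[H]}=X^{[H]}X$ is a product of commuting involutions, so it is an involution. It commutes with $X$. Thus $X$ maps $\Neg(\Phi)$ onto itself and reverses the inner product there. By (K2), $m_+(\Phi)=m_-(\Phi)$.
\end{proof}

\begin{thm}
\label{thm:XLS}
Let $H$ be a symmetry on a real or complex Hilbert space and $F$ be invertible. If the numbers in~(\ref{eq:dpm}) satisfy $d_+=d_-$, then
\begin{align}
F=XLS,\qquad \|X\|=1,\qquad \|L\|=\|L^{-1}\|\le\frac4\pi\,\kappa(F),
\end{align}
where $X$ is an $H$-normal $H$-neutral involution, $L$ is $H$-unitary, and $S$ is as in Theorem~\ref{thm:WS}. The condition $d_+=d_-$ holds for every invertible operator on a Pontryagin space, and in particular for every nonsingular matrix.
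\end{thm}

\begin{proof}
Take $W$, $S$ and $\Phi$ from Theorem~\ref{thm:WS}. If $d_+=d_-$, then $\Phi$ is hyperbolic by Proposition~\ref{pro:count}. Lemma~\ref{lem:XL} gives $W=XL$ with $X$ a symmetry, and so $\|L^{\pm1}\|=\|W^{\pm1}\|$.

Now let $q$ be finite. The case of finite $p$ is symmetric. The form $[x,\Phi y]_H=[W^{[H]}x,W^{[H]}y]_H$ has inertia $(p,q)$. By~(\ref{eq:four}) and (K2),
\begin{align}
\dim\cP_-+m_+(\Phi)=q=\dim\cP_-+m_-(\Phi).
\end{align}
So $m_+(\Phi)$ and $m_-(\Phi)$ are finite and equal, and $d_+=d_-$ by Proposition~\ref{pro:count}.
\end{proof}

We can now say exactly when the three-factor decomposition exists.

\begin{thm}
\label{thm:main}
Let $H$ be a symmetry on a separable complex Hilbert space and $F$ be invertible. Then
\begin{align}
F=XLS,
\end{align}
with $X$ an $H$-normal $H$-neutral involution, $L$ $H$-unitary, and $S$ $r$-positive-definite and $H$-selfadjoint, if and only if at least one of the following statements holds.
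\\\indent(a) The numbers in~(\ref{eq:dpm}) satisfy $d_+=d_-$.
\\\indent(b) For every $c>0$, neither $F^\dagger HF-cH$ nor $FHF^\dagger-cH$ is the sum of a semidefinite operator and a compact operator.
\end{thm}

\begin{proof}
Let $A=FF^{[H]}$. By Lemmas~\ref{lem:WS} and~\ref{lem:XL}, the factorization exists exactly when $A$ has a hyperbolic sign. The identities
\begin{align}
H(A-cI)&=H(FHF^\dagger-cH)H,\\
F^\dagger H(A^{-1}-c^{-1}I)F&=-c^{-1}(F^\dagger HF-cH)
\end{align}
show that (b) holds exactly when $(A,H)$ is not one-sided.

Sufficiency: Use Theorem~\ref{thm:XLS} in case (a), and Theorem~\ref{thm:hyperbolic} in case (b).

Necessity: If (b) fails and $A$ has a hyperbolic sign, then (a) holds by Theorem~\ref{thm:onesided}.
\end{proof}

Separability and complex scalars were used only for the sufficiency of (b). Both conditions can fail. On $\ell^2(\mathbb{Z})$, let $He_k=e_k$ for $k\ge0$ and $He_k=-e_k$ for $k<0$, and let $Fe_k=e_{k+1}$. Then $\Gamma=FHF^\dagger$ differs from $H$ only on $e_0$, so (b) fails with $c=1$, while $d_+=1$ and $d_-=0$. Thus the bilateral shift has a decomposition~(\ref{eq:WS}) but no factorization~(\ref{eq:XLS}). On the other hand, $F\oplus2F$ has $d_+=2$ and $d_-=0$ with respect to $H\oplus H$, but it satisfies (b), and so it has a factorization~(\ref{eq:XLS}).

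\begin{thebibliography}{99}

\bibitem{Avron} J.~Avron, R.~Seiler, B.~Simon, The index of a pair of projections, J. Funct. Anal. 120 (1994) 220--237.

\bibitem{Azizov} T.~Ya.~Azizov, I.~S.~Iokhvidov, Linear Operators in Spaces with an Indefinite Metric, Wiley, Chichester, 1989.

\bibitem{Benner} P.~Benner, Y.~Nakatsukasa, C.~Penke, Stable and efficient computation of generalized polar decompositions, arXiv:2104.06659.

\bibitem{Bognar} J.~Bogn\'ar, Indefinite Inner Product Spaces, Springer, New York, 1974.

\bibitem{Bolshakov1995} Y.~Bolshakov, B.~Reichstein, Unitary equivalence in an indefinite scalar product: an analogue of singular-value decomposition, Linear Algebra Appl. 222 (1995) 155--226.

\bibitem{Bolshakov1997} Y.~Bolshakov, C.~V.~M.~van der Mee, A.~C.~M.~Ran, B.~Reichstein, L.~Rodman, Polar decompositions in finite dimensional indefinite scalar product spaces: general theory, Linear Algebra Appl. 261 (1997) 91--141.

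\bibitem{Daleckii} Ju.~L.~Daleckii, M.~G.~Krein, Stability of Solutions of Differential Equations in Banach Space, Amer. Math. Soc., Providence, 1974.

\bibitem{Davidson} K.~R.~Davidson, $C^*$-Algebras by Example, Amer. Math. Soc., Providence, 1996.

\bibitem{Dritschel} M.~A.~Dritschel, A.~Maestripieri, J.~Rovnyak, Hermitian indices and factorization of selfadjoint operators on a Kre\u{\i}n space, arXiv:2601.22366.

\bibitem{Halmos} P.~R.~Halmos, Two subspaces, Trans. Amer. Math. Soc. 144 (1969) 381--389.

\bibitem{Hassan} S.~F.~Hassan, M.~Kocic, On the local structure of spacetime in ghost-free bimetric theory and massive gravity, arXiv:1706.07806.

\bibitem{Higham2005} N.~J.~Higham, D.~S.~Mackey, N.~Mackey, F.~Tisseur, Functions preserving matrix groups and iterations for the matrix square root, SIAM J. Matrix Anal. Appl. 26 (2005) 849--877.

\bibitem{Higham2010} N.~J.~Higham, C.~Mehl, F.~Tisseur, The canonical generalized polar decomposition, SIAM J. Matrix Anal. Appl. 31 (2010) 2163--2180.

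\bibitem{Kato} T.~Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, Berlin, 1976.

\bibitem{KreinShmulyan} M.~G.~Krein, Yu.~L.~Shmul'yan, $J$-polar representation of plus-operators (in Russian), Mat. Issled. 1 (2) (1966) 172--210.

\bibitem{Mee2002} C.~V.~M.~van der Mee, A.~C.~M.~Ran, L.~Rodman, Polar decompositions and related classes of operators in spaces $\Pi_\kappa$, Integral Equations Operator Theory 44 (2002) 50--70.

\bibitem{Mehl2005} C.~Mehl, A.~C.~M.~Ran, L.~Rodman, Polar decompositions of normal operators in indefinite inner product spaces, Oper. Theory Adv. Appl. 162 (2005) 277--292.

\bibitem{Potapov} V.~P.~Potapov, The multiplicative structure of $J$-contractive matrix functions (in Russian), Trudy Moskov. Mat. Ob\v{s}\v{c}. 4 (1955) 125--236.

\bibitem{Strauss} V.~Strauss, On models of function type for a special class of normal operators in Krein spaces and their polar representation, Methods Funct. Anal. Topology 13 (2007) 67--82.

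\bibitem{SuiPolar} X.~Sui, P.~Gondolo, A new polar decomposition in a scalar product space, arXiv:1610.09740.

\bibitem{SuiNormal} X.~Sui, P.~Gondolo, Factorizations into normal matrices in indefinite inner product spaces, arXiv:1610.09742.

\bibitem{Voiculescu} D.~Voiculescu, A non-commutative Weyl--von Neumann theorem, Rev. Roumaine Math. Pures Appl. 21 (1976) 97--113.

\end{thebibliography}

\end{document}
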